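# THE SHARP CONVERGENCE ORDER OF THE ACCELERATED POSITIVE-INDEFINITE PROXIMAL ADMM FOR PIECEWISE LINEAR-QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated positive-indefinite proximal ADMM has a dual step size $\gamma\in(0,1)$ and a proximal matrix $D-(1-\tau)\beta B^\top B$. We ask what order of convergence $\gamma$ and $\tau$ produce on a fixed problem, and answer this for solvable convex piecewise linear-quadratic problems. For every $\tau>0$, every $D\succeq0$ and every starting point, the distance from the $K$-th iterate to the solution set is $O(K^{-p})$, where
$$p=\min\Big\{\frac14+\frac{\tau}{2(1-\gamma)},\ \frac1{1-\gamma}\Big\}.$$
The constant depends on the instance. The exponent does not, and it cannot be increased over this class. For polyhedral problems and $\tau>\gamma$, the sharp order is $1/(1-\gamma)$. The objective error is $O(1/K)$ on every piecewise linear-quadratic instance if and only if $2\tau+\gamma\ge1$. No strong convexity, uniqueness, rank condition or strict complementarity is assumed.

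**Keywords.** Accelerated ADMM; Error bound; Nonergodic convergence rate; Piecewise linear-quadratic function; Positive-indefinite proximal term.

## 1. INTRODUCTION

This paper concerns the two-block problem
$$\min\{f(x)+g(y)\mid Ax+By=b\},\tag{1.1}$$
where $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$, and $f,g$ are closed proper convex functions. Set constraints are included in $f$ and $g$.

The last iterate of the alternating direction method of multipliers (ADMM) [1] has objective error and constraint violation $o(1/\sqrt K)$, and this exponent is tight [2]. Li and Lin [3] reached the optimal order $O(1/K)$ by combining extrapolation with a linearly growing penalty. Indefinite proximal terms were studied, among other places, in [4]. Liu, Chen, Zheng, Zhang and Wan [5] joined the two ideas in the APIPL-ADMM. With $t_k=1+(1-\gamma)k$, which is their $1/\theta_k$, and $v_0=y_0$, it reads
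$$\begin{cases}
v_k=y_k+\frac{t_{k-1}-1}{t_k}(y_k-y_{k-1}),\\
x_{k+1}\in\arg\min_x\{f(x)+\langle\lambda_k,Ax\rangle+\frac{\beta t_k}2\|Ax+Bv_k-b\|^2\},\\
y_{k+1}\in\arg\min_y\{g(y)+\langle\lambda_k,By\rangle+\frac{\beta t_k}2\|Ax_{k+1}+By-b\|^2+\frac12\|y-y_k\|^2_{D_0}\},\\
\lambda_{k+1}=\lambda_k+\beta\gamma(Ax_{k+1}+By_{k+1}-b).
\end{cases}\tag{1.2}$$
Here $\beta>0$, $D_0=D-(1-\tau)\beta B^\top B$ and $\|y\|_{D_0}^2=\langle y,D_0y\rangle$. In [5], $D\succ0$ and $\tau\in(0,1]$. We allow all $D\succeq0$ and $\tau>0$. We take $\gamma\in(0,1)$, since $\gamma=1$ switches the acceleration off.

The bound stated in [5, Theorem 3.1] is proportional to $1/(1+(1-\gamma)K)$. It is best as $\gamma\to0$, when the multiplier is hardly updated. Yet the LASSO iteration counts in [5, Tables 1 and 2], obtained with a linearized implementation, nearly halve as $\gamma$ rises from $0.3$ to $0.75$. This suggests the following question.

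> *On a fixed problem, what order of convergence do the dual step $\gamma$ and the proximal parameter $\tau$ produce?*

We answer it for piecewise linear-quadratic (PLQ) problems. These include linear and convex quadratic programs, basis pursuit and the LASSO. Put
$$a=1-\gamma,\qquad \sigma=\frac14+\frac{\tau}{2a}.$$
For solvable problems, with constants depending on the instance and the starting point, we prove the following.

1. On PLQ problems the distance to the solution set is $O(K^{-\min\{\sigma,1/a\}})$ (Theorem 3.1). For each $(\gamma,\tau)$, this exponent is the best possible over the class (Theorem 4.1).
2. On polyhedral problems with $\tau>\gamma$, the distance, objective error and constraint violation are all $O(K^{-1/a})$, and this is sharp (Theorems 3.2 and 4.1).
3. The objective error is $O(1/K)$ on every PLQ instance exactly when $2\tau+\gamma\ge1$ (Theorem 4.1).

By the third statement, [5, Theorem 3.1] does not hold in its full parameter range. The proof of [5, Lemma 3.3] discards a multiple of $\|y_{k+1}-y_k\|^2_{D_0}$, which has no sign when $D_0$ is indefinite. We therefore prove convergence from the beginning.

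The closest earlier results are those of [3] and of Liu, Chen and Bai [6], who proved the $O(1/K)$ rate for general convex problems when $D_0\succeq0$. We know of no faster rate proved for (1.2), even for linear programs with $D_0=0$. Halpern-type accelerations give KKT residuals of order $O(1/K)$ or $o(1/K)$ [7], and $O(1/K)$ with certain indefinite proximal terms [8]. With a fixed penalty, ADMM converges linearly on PLQ problems under the conditions of [9, 10]. Our results identify what replaces this linear rate after acceleration. In particular, the semidefinite choice $D_0=\beta B^\top B$ gives any prescribed polynomial order on PLQ problems without restarting (Corollary 3.1).

The main step is to show that (1.2) tracks the exact method of multipliers, with an error controlled by its own energy dissipation, uniformly in the penalty. We also use three existing ideas. Mixed terms in the energy come from the analysis of Nesterov's method under growth and homogeneity conditions [11, 12]. The extra dissipation in the discrete scheme is analogous to the gradient correction in [13]. The local error bound is Robinson's [14].

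## 2. PRELIMINARIES

Replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\lambda/\sqrt\beta)$, we may assume $\beta=1$. Write
$$w=(x,y),\quad F(w)=f(x)+g(y),\quad M=[A\ \ B],\quad r(w)=Mw-b.$$

**Definition 2.1.** A proper convex function is *PLQ* if its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two. It is *polyhedral* if these polynomials can be taken affine.

The following assumption is in force throughout.

**Assumption A.** The functions $f,g$ are convex PLQ, problem (1.1) has a solution, $\gamma\in(0,1)$, $\tau>0$ and $D\succeq0$.

We use three facts about convex PLQ functions [15, 10.22, 11.16, 12.30]. The subdifferential sum rule holds without qualification. A function that is bounded below has a nonempty polyhedral set of minimizers. The graph of the subdifferential is a finite union of polyhedra. We also use Hoffman's bound [16]: the distance to the solution set of a consistent linear system of inequalities is at most a constant times the violation, and the constant is independent of the right-hand side.

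Thus the solution set $W^*$ is a polyhedron, the multiplier set $\Lambda^*$ is nonempty, closed and convex, and the KKT set is $W^*\times\Lambda^*$. Let $F^*$ be the optimal value and $P$ the projection onto $\Lambda^*$. For $\lambda^*\in\Lambda^*$, both $f(x)+\langle\lambda^*,Ax\rangle$ and $g(y)+\langle\lambda^*,By\rangle$ are bounded below. Since $t_k-1+\tau>0$, the subproblems in (1.2) are convex and have minimizers. Any minimizers may be chosen.

For $t>0$, let
$$\mathcal L_t(w,\lambda)=F(w)+\langle\lambda,r(w)\rangle+\tfrac t2\|r(w)\|^2,\qquad \psi_t(\lambda)=\min_w\mathcal L_t(w,\lambda).$$
All minimizers have the same residual $\bar r$. Put $J_t(\lambda)=\lambda+t\bar r$. If $q$ is the dual function, then $J_t(\lambda)$ maximizes $q(\mu)-\|\mu-\lambda\|^2/(2t)$, the maximum is $\psi_t(\lambda)$, and $J_t$ is nonexpansive [17]. Consequently, for $\lambda^*\in\Lambda^*$,
$$\mathcal L_t(w,\lambda)-\psi_t(\lambda)\ge\tfrac t2\|r(w)-\bar r\|^2,\tag{2.1}$$
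$$F^*-\tfrac1{2t}\|\lambda-\lambda^*\|^2\le\psi_t(\lambda)\le F^*,\tag{2.2}$$
$$\|J_t(\lambda)-\lambda\|^2+\|J_t(\lambda)-P\lambda\|^2\le\operatorname{dist}(\lambda,\Lambda^*)^2.\tag{2.3}$$

The first lemma is global, and its constant does not depend on the penalty.

**Lemma 2.1.** *There is $C$ such that, for all $t>0$, all $\lambda$ and all $(w,\eta,\varepsilon)$ with $\varepsilon\in\partial F(w)+M^\top\eta$,*
$$\|\eta-J_t(\lambda)\|\le C\|\varepsilon\|+\|\eta-\lambda-tr(w)\|.$$

*Proof.* Since $J_t$ is nonexpansive, we may assume $\eta=\lambda+tr(w)$.

Cover $\operatorname{dom}F$ by finitely many relatively open convex sets on each of which $F$ is quadratic. Fix one such set $R$, with direction space $T$ and Hessian $H$. The matrix $H$ is positive semidefinite on $T$. Let
$$T_0=T\cap\ker M,\qquad T_1=\{v\in T: Hv\perp T_0\}.$$
Minimizing $\langle Hv,v\rangle$ over cosets of $T_0$ shows that $T=T_0+T_1$. Hence each $z\in T$ admits $v\in T_1$ with $Mv=Mz$ and $\|v\|\le C_R\|Mz\|$. For this $v$, we have $\langle Hz,v\rangle=\langle Hv,v\rangle\ge0$.

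Let $w_1,w_2\in R$ and $\varepsilon_i\in\partial_w\mathcal L_t(w_i,\lambda)$, and take $z=w_1-w_2$. On $R$, subgradients of $F$ agree with the gradient of the quadratic along $T$. Therefore $\langle\varepsilon_1-\varepsilon_2,v\rangle=\langle Hz,v\rangle+t\|Mz\|^2$, and so
$$t\|r(w_1)-r(w_2)\|\le C_R\|\varepsilon_1-\varepsilon_2\|.\tag{2.4}$$

For $\vartheta\in[0,1]$, the function $\mathcal L_t(\cdot,\lambda)-\vartheta\langle\varepsilon,\cdot\rangle$ is bounded below, because it is so at both endpoints. Its minimizers have a common residual $\hat r(\vartheta)$. The graph of $\hat r$ is a finite union of polyhedra, so $\hat r$ is continuous and piecewise affine. In each nondegenerate interval on which it is affine, two distinct parameters have minimizers in the same $R$. By (2.4), every slope has norm at most $\max_RC_R\|\varepsilon\|/t$. Finally, $\eta-J_t(\lambda)=t(\hat r(1)-\hat r(0))$. □

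Part (i) of the next lemma is Robinson's error bound. We include its proof because (ii) uses the same KKT point.

**Lemma 2.2.** *There are $\epsilon_0,C>0$ with the following property. Let $\varepsilon\in\partial F(w)+M^\top\eta$ and $\|\varepsilon\|+\|r(w)\|\le\epsilon_0$. Then there is $(w^*,\lambda^*)\in W^*\times\Lambda^*$ such that, with $\Gamma=F(w)-F^*+\langle\lambda^*,r(w)\rangle$:*

(i) $\|w-w^*\|+\|\eta-\lambda^*\|\le C(\|\varepsilon\|+\|r(w)\|)$;

(ii) $2\Gamma\le\langle\varepsilon,w-w'\rangle-\langle\eta-\lambda^*,r(w)\rangle$ *for every* $w'\in W^*$;

(iii) *if $F$ is polyhedral, then $\Gamma=0$ and $\operatorname{dist}(w,W^*)\le C\|r(w)\|$.*

*Proof.* Write $\operatorname{gph}\partial F$ as a finite union of polyhedra $\mathcal G_i$, and put $\zeta=\varepsilon-M^\top\eta$. For each $i$, the pairs $(\varepsilon,r(w))$ arising from $(w,\zeta)\in\mathcal G_i$ form a polyhedron. Choose $\epsilon_0$ smaller than the distance from the origin to each such polyhedron that misses it. Hoffman's bound then gives (i), with $(w,\zeta)$ and $(w^*,\zeta^*)$ in the same $\mathcal G_i$, where $\zeta^*=-M^\top\lambda^*$.

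The segment joining these two points lies in $\operatorname{gph}\partial F$. Integrating along it gives
$$2\Gamma=\langle\zeta-\zeta^*,w-w^*\rangle.$$
Since $\zeta^*\in\partial F(w')$, monotonicity along the segment gives
$$\langle\zeta-\zeta^*,\,w^*-w'+\vartheta(w-w^*)\rangle\ge0\qquad(0<\vartheta\le1).$$
Letting $\vartheta\to0$ yields $2\Gamma\le\langle\zeta-\zeta^*,w-w'\rangle$, which is (ii).

If $F$ is polyhedral, the $\mathcal G_i$ can be taken to be products of two polyhedra. Then $\zeta^*\in\partial F(w)$, so $\Gamma=0$. Every feasible point of the first factor is a solution, and Hoffman's bound on that factor completes (iii). □

**Lemma 2.3.** *There is $C$ such that, whenever $t\ge1$ and both $\Delta=\mathcal L_t(w,\lambda)-\psi_t(\lambda)$ and $\|\bar r\|$ are below a fixed positive threshold,*
$$\operatorname{dist}(w,W^*)^2\le C(\Delta+\|\bar r\|^2),\qquad \operatorname{dist}(J_t(\lambda),\Lambda^*)\le C\|\bar r\|.$$

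*Proof.* Let $\hat w$ minimize $\mathcal L_t(\cdot,\lambda)+\frac12\|\cdot-w\|^2$. Then $w-\hat w\in\partial_w\mathcal L_t(\hat w,\lambda)$ and $\|w-\hat w\|^2\le2\Delta$. By (2.1), also $\|r(\hat w)-\bar r\|^2\le2\Delta$. Lemma 2.2(i) at $\hat w$ gives the first bound. At a minimizer of $\mathcal L_t(\cdot,\lambda)$, it gives the second. □

## 3. CONVERGENCE RATE ANALYSIS

Fix a sequence $w_k=(x_k,y_k)$, $\lambda_k$ generated by (1.2). All estimates in this section hold for sufficiently large $k$. Constants $C$ are independent of $k$, and $t$ means $t_k$.

Write $L_k=\mathcal L_{t_k}(\cdot,\lambda_k)$, $\psi_k=\min L_k$ and $\bar\mu_k=J_{t_k}(\lambda_k)=\lambda_k+t_k\bar r_k$. Set
$$r_k=r(w_k),\quad d_k=B(y_k-y_{k-1}),\quad j_k=\|D_0(y_k-y_{k-1})\|,\quad \ell_k=\operatorname{dist}(\lambda_k,\Lambda^*).$$
By (2.3), $\|\bar r_k\|\le\ell_k/t$. Define
$$\xi_{k+1}=\lambda_k+t(Ax_{k+1}+Bv_k-b),\qquad \mu_{k+1}=\lambda_k+tr_{k+1},$$
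$$e_{k+1}=\mu_{k+1}-\xi_{k+1}=td_{k+1}-(t_{k-1}-1)d_k.$$
The optimality conditions of (1.2) are
$$-A^\top\xi_{k+1}\in\partial f(x_{k+1}),\qquad -B^\top\mu_{k+1}-D_0(y_{k+1}-y_k)\in\partial g(y_{k+1}).\tag{3.1}$$

For the analysis only, choose $x_k'\in\arg\min L_k(\cdot,y_k)$, and put
$$\eta_k=\lambda_k+t_kr(x_k',y_k),\qquad s_k=t_kA(x_k'-x_k).$$
Since $a+\gamma=1$,
$$\lambda_k+t_kr_k=\mu_k+r_k,\qquad \eta_k=\mu_k+r_k+s_k.\tag{3.2}$$
Finally, let $N_k\ge0$ be given by
$$N_k^2=\|s_k\|^2+\|s_{k+1}\|^2+\|\eta_k-\xi_{k+1}\|^2+j_k^2+j_{k+1}^2+\ell_k^2/t^2.$$

**Lemma 3.1.** *We have $\|\mu_{k+1}-\bar\mu_k\|+\|\xi_{k+1}-\bar\mu_k\|\le CN_k$. Consequently,*
$$\|e_{k+1}\|\le CN_k,\qquad\|r_{k+1}-\bar r_k\|\le\frac{CN_k}t,\qquad \|r_{k+1}\|\le\frac{\ell_k+CN_k}t\le CN_k.\tag{3.3}$$

*Proof.* Let $i\in\{k,k+1\}$. By (3.1) and (3.2),
$$\big(0,\ B^\top(r_i+s_i)-D_0(y_i-y_{i-1})\big)\in\partial F(x_i',y_i)+M^\top\eta_i.$$
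The vector $\eta_i-\lambda_k-tr(x_i',y_i)$ is zero for $i=k$ and equals $r_i+as_i/t_i$ for $i=k+1$. Lemma 2.1 therefore gives
$$\|\eta_i-\bar\mu_k\|\le C(\|s_i\|+j_i+\|r_i\|)\le C(N_k+\|r_i-\bar r_k\|).$$
By (3.2), $t(r_i-\bar r_k)$ differs from $\eta_i-\bar\mu_k$ by at most $\|s_i\|+\|r_i\|$. Hence
$$t\|r_i-\bar r_k\|\le C(N_k+\|r_i-\bar r_k\|).$$
For large $t$, the last term is absorbed on the left. Thus $t\|r_i-\bar r_k\|+\|\eta_i-\bar\mu_k\|\le CN_k$. The claims follow because $\mu_{k+1}-\bar\mu_k=t(r_{k+1}-\bar r_k)$ and $\|\xi_{k+1}-\eta_k\|\le N_k$. □

Put $\rho_0=\tau+a/2=2a\sigma$, and define
$$G_k=L_k(w_k)-\psi_k-\frac{\|s_k\|^2}{4t_k},\qquad T_k=\frac{(t_{k-1}-1)^2}{2t_k}\|d_k\|^2,$$
$$E_k=G_k+T_k+\frac{j_k^2}{t_k}+\frac{\ell_k^2}{t_k^2},\qquad \Phi_k=\rho_0\|d_{k+1}\|^2+\|y_{k+1}-y_k\|_D^2.$$
These definitions give
$$j_{k+1}^2\le C\Phi_k,\qquad \Phi_k\ge2\rho_0T_{k+1}/t.\tag{3.4}$$

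**Lemma 3.2.** *We have $G_k\ge\frac12(L_k(w_k)-\psi_k)\ge0$ and*
$$E_{k+1}+(1-o(1))\Phi_k+\frac{N_k^2}{8t}\le E_k+\frac{C\ell_k^2}{t^3}.\tag{3.5}$$

*Proof.* The optimality of $x_k'$ gives
$$L_k(w_k)\ge L_k(x_k',y_k)+\frac{\|s_k\|^2}{2t},\tag{3.6}$$
which proves the first claim.

Put $z=A(x_k'-x_{k+1})$, $d=d_{k+1}$ and $e=e_{k+1}$. Use the subgradients (3.1), and expand $\langle\lambda_k,r\rangle+\frac t2\|r\|^2$ about $r_{k+1}$. This gives
$$\begin{aligned}
&L_k(x_k',y_k)-L_k(w_{k+1})-\|y_{k+1}-y_k\|_{D_0}^2\\
&\quad\ge\langle e,z\rangle+\tfrac t2\|z-d\|^2\\
&\quad=\tfrac1{2t}\|e+t(z-d)\|^2+\tfrac t2\|d\|^2-\tfrac1{2t}\|e-td\|^2\\
&\quad=\tfrac1{2t}\|\eta_k-\xi_{k+1}\|^2+\tfrac t2\|d\|^2-T_k.
\end{aligned}\tag{3.7}$$
Since $t_{k+1}=t+a$,
$$\tfrac t2\|d\|^2+\|y_{k+1}-y_k\|_{D_0}^2=T_{k+1}+\Phi_k-\frac{(1+a)^2}{2t_{k+1}}\|d\|^2.\tag{3.8}$$

Next, $L_{k+1}(w)-L_k(w)=\gamma\langle r_{k+1},r(w)\rangle+\frac a2\|r(w)\|^2$. Inserting (2.1) and minimizing over the residual gives
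$$\psi_{k+1}\ge\psi_k+\gamma\langle r_{k+1},\bar r_k\rangle+\frac a2\|\bar r_k\|^2-\frac{\|\gamma r_{k+1}+a\bar r_k\|^2}{2t_{k+1}}.$$
With $\delta=r_{k+1}-\bar r_k$, it follows from (3.3) and Young's inequality that
$$\begin{aligned}
&[L_{k+1}(w_{k+1})-\psi_{k+1}]-[L_k(w_{k+1})-\psi_k]\\
&\quad\le\langle\bar r_k,\delta\rangle+\|\delta\|^2+\frac{\|\bar r_k+\gamma\delta\|^2}{2t_{k+1}}
\le\frac{N_k^2}{20t}+\frac{C\ell_k^2}{t^3}.
\end{aligned}\tag{3.9}$$
Combining (3.6)–(3.9), we obtain
$$G_{k+1}+T_{k+1}+(1-o(1))\Phi_k+\frac{\|s_k\|^2+\|s_{k+1}\|^2+\|\eta_k-\xi_{k+1}\|^2}{4t_{k+1}}
\le G_k+T_k+\frac{N_k^2}{20t}+\frac{C\ell_k^2}{t^3}.$$
Add $j_k^2/t+\ell_k^2/t^2+\ell_k^2/t^3$ to both sides. By (3.4), $j_{k+1}^2/t=o(1)\Phi_k$. From $\ell_{k+1}\le\ell_k+\|r_{k+1}\|$ and (3.3),
$$\ell_{k+1}^2/t_{k+1}^2\le\ell_k^2/t^2+C(\ell_k^2+N_k^2)/t^3.\tag{3.10}$$
Since $\frac14-\frac1{20}>\frac18$, these estimates give (3.5). □

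Let $U^*=\{By:(x,y)\in W^*\}$, which is a polyhedron. Put $h_k=By_k-P_{U^*}(By_k)$, where $P_{U^*}$ is the projection onto $U^*$.

**Lemma 3.3.** *There is $\epsilon_1>0$ such that $N_k\le\epsilon_1$ implies $G_{k+1}\le CN_k^2$ and*
$$2G_{k+1}+\langle e_{k+1},h_{k+1}\rangle\le CN_k\Big(j_{k+1}+\frac{\ell_k+N_k}t\Big).\tag{3.11}$$
*If $F$ is polyhedral, it also implies $G_{k+1}\le CN_k^2/t$ and $\operatorname{dist}(w_{k+1},W^*)\le C\|r_{k+1}\|$.*

*Proof.* By (3.1) and (3.3), for small $\epsilon_1$ we can apply Lemma 2.2 with
$$w=w_{k+1},\qquad\eta=\xi_{k+1},\qquad\varepsilon=\big(0,-B^\top e_{k+1}-D_0(y_{k+1}-y_k)\big).$$
It gives $\|w_{k+1}-w^*\|+\|\xi_{k+1}-\lambda^*\|\le CN_k$. By (2.2) and (3.2),
$$G_{k+1}\le\Gamma+\frac{\|\mu_{k+1}+r_{k+1}-\lambda^*\|^2}{2t_{k+1}}\le\Gamma+\frac{CN_k^2}t.$$
Lemma 2.2(ii) with $w'=w^*$ gives $\Gamma\le CN_k^2$, and Lemma 2.2(iii) gives the polyhedral claims.

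Since $\|h_{k+1}\|\le CN_k$, Hoffman's bound provides $w'=(x',y')\in W^*$ with $By'=P_{U^*}(By_{k+1})$ and $\|w'-w^*\|\le CN_k$. For this $w'$, Lemma 2.2(ii) gives
$$2\Gamma\le-\langle e_{k+1},h_{k+1}\rangle+CN_k(j_{k+1}+\|r_{k+1}\|).$$
Together with (3.3), this proves (3.11). □

We can now prove global convergence without assuming that the iterates are bounded.

**Lemma 3.4.** *We have $E_k\to0$, and*
$$G_{k+1}\le CN_k^2,\qquad \operatorname{dist}(w_k,W^*)^2\le CE_k,\qquad\operatorname{dist}(\bar\mu_k,\Lambda^*)\le C\ell_k/t,\tag{3.12}$$
$$\ell_{k+1}\le(1-\gamma/t)\ell_k+CN_k/t.\tag{3.13}$$

*Proof.* Since $\lambda_{k+1}=(1-\gamma/t)\lambda_k+(\gamma/t)\mu_{k+1}$, Lemma 3.1 gives
$$\ell_{k+1}\le(1-\gamma/t)\ell_k+(\gamma/t)\big(\operatorname{dist}(\bar\mu_k,\Lambda^*)+CN_k\big).\tag{3.14}$$

We record an estimate that will be used twice. Suppose that $\ell_{k+1}\le(1-\gamma'/t)\ell_k+CN_k/t$ for some $\gamma'\ge0$. Let $Y_k=\ell_k^2/t_k^\omega$, where $0<\omega<2$, and let $0<\nu<2\gamma'+a\omega$. Squaring and using Young's inequality gives, for some $c>0$,
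$$(1+\nu/t)Y_{k+1}+cY_k/t\le Y_k+CN_k^2/t^{1+\omega}.\tag{3.15}$$
Note also that $\ell_k^2/t^3=o(1)Y_k/t$.

By (2.3), $\operatorname{dist}(\bar\mu_k,\Lambda^*)\le\ell_k$. Hence (3.14) permits $\gamma'=0$, $\omega=1$ and $\nu=a/2$. Adding (3.15) to (3.5) yields
$$E_{k+1}+Y_{k+1}+\frac{\Phi_k}2+\frac{N_k^2}{10t}+\frac{aY_{k+1}}{2t}\le E_k+Y_k.$$
Thus $E_k+Y_k$ converges, and $\sum_k(t\Phi_k+N_k^2+Y_{k+1})/t<\infty$.

The bound $G_{k+1}\le CN_k^2$ follows from Lemma 3.3 when $N_k\le\epsilon_1$, and from boundedness of $E_k$ otherwise. With (3.4), it gives $\sum_k(E_{k+1}+Y_{k+1})/t<\infty$. Since $\sum_k1/t_k=\infty$, the limit of $E_k+Y_k$ is zero.

Lemma 2.3 now gives the other two bounds in (3.12). Finally, (3.14) and $\ell_k/t\le N_k$ give (3.13). □

The next lemma determines the exponent.

**Lemma 3.5.** *There are $\rho>\rho_0$, $c_0>0$ and a sequence $V_k=(1+o(1))E_k$ such that*
$$(1+\rho/t)V_{k+1}+c_0N_k^2/t\le V_k+C\ell_k^2/t^3.\tag{3.16}$$
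*If $F$ is polyhedral, every $\rho\in(0,2\rho_0)$ is allowed.*

*Proof.* By (3.10),
$$E_{k+1}\le G_{k+1}+T_{k+1}+o(1)N_k^2+C\ell_k^2/t^2.\tag{3.17}$$
If $F$ is polyhedral, then $G_{k+1}=o(1)N_k^2$. This follows from Lemma 3.3 when $N_k\le\epsilon_1$, and from $G_{k+1}\to0$ otherwise. Now (3.4), (3.5) and (3.17) prove (3.16) with $V_k=E_k$.

In the general case, for every $\vartheta>0$ and all large $k$,
$$2G_{k+1}+\langle e_{k+1},h_{k+1}\rangle\le\vartheta N_k^2+C_\vartheta(j_{k+1}^2+\ell_k^2/t^2).\tag{3.18}$$
When $N_k\le\epsilon_1$, this follows from (3.11). Otherwise the left side is at most $o(1)N_k^2$, since $G_{k+1}\to0$, $h_{k+1}\to0$ and $\|e_{k+1}\|\le CN_k$.

Let $X_k=\langle d_k,h_k\rangle$. By (3.12), $|X_k|\le CE_k/\sqrt t$. With $\alpha=1-(1+a)/t$, we have $d_{k+1}=\alpha d_k+e_{k+1}/t$, so
$$X_{k+1}-X_k=\tfrac1t\langle e_{k+1},h_{k+1}\rangle+\langle\alpha d_k,h_{k+1}-h_k\rangle-(1-\alpha)X_k.$$
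The map $I-P_{U^*}$ is nonexpansive. Hence the middle term is at most
$$\big(\|d_{k+1}\|+\|e_{k+1}\|/t\big)\|d_{k+1}\|\le(1+t^{-1/2})\Phi_k/\rho_0+CN_k^2t^{-3/2}.$$
Using (3.18) and (3.4), we obtain
$$X_{k+1}-X_k\le-\frac{2G_{k+1}}t+\frac{1+o(1)}{\rho_0}\Phi_k+\frac{2\vartheta N_k^2}t+\frac{o(1)E_k}t+\frac{C_\vartheta\ell_k^2}{t^3}.\tag{3.19}$$

By (3.12), there is $\kappa_0>0$ with $N_k^2/32\ge\kappa_0G_{k+1}$. Choose $c\in(0,\rho_0/2)$ so close to $\rho_0/2$ that
$$\rho_1:=\min\{2(\rho_0-c),\ 2c+\kappa_0\}>\rho_0.$$
Choose $\vartheta$ with $2c\vartheta\le1/16$, and set $V_k=E_k+cX_k=(1+o(1))E_k$. Add $c$ times (3.19) to (3.5). By (3.4) and (3.17),
$$V_{k+1}+\frac{\rho_1-o(1)}tE_{k+1}+\frac{N_k^2}{40t}\le\Big(1+\frac{o(1)}t\Big)V_k+\frac{C\ell_k^2}{t^3}.$$
This gives (3.16) for every $\rho\in(\rho_0,\rho_1)$. □

**Lemma 3.6.** *Suppose that (3.16) holds, and let $0<\nu<\min\{\rho,2\}$. Then:*

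(i) $E_k=O(k^{-\nu/a})$ *and* $\sum_kk^{\nu/a-1}N_k^2<\infty$;

(ii) $\|r_k\|=O(k^{-1/a}+k^{-1/2-\nu/(2a)})$, *and $\lambda_k$ converges to a point of* $\Lambda^*$;

(iii) *if $\nu\ge1+\gamma$, then $k^{1/a}r_k$ converges;*

(iv) *if $\rho>2$, then* $E_k=O(k^{-2/a})$.

*Proof.* (i) Choose $\nu'\in(\nu,\min\{\rho,2\})$. Since $2\gamma+2a=2$, there is $\omega\in(0,2)$ with $2\gamma+a\omega>\nu'$. By (3.13), we may use (3.15) with $\gamma'=\gamma$ and with $\nu'$ in place of $\nu$. Adding it to (3.16), we find that $Z_k=V_k+Y_k$ satisfies
$$(1+\nu'/t)Z_{k+1}+c_0N_k^2/(2t)\le Z_k.$$
Multiply by $t^{\nu/a}$, use $t_{k+1}^{\nu/a}\le(1+\nu'/t)t^{\nu/a}$, and sum.

(ii) Increasing $\nu$ slightly if necessary, assume $\nu\ne2\gamma$. The product $\pi_k=\prod_{i<k}(1-\gamma/t_i)$ is asymptotic to a positive multiple of $k^{-\gamma/a}$. Divide (3.13) by $\pi_{k+1}$ and sum. By (i) and the Cauchy–Schwarz inequality,
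$$\ell_k\le Ck^{-\gamma/a}\Big(1+\sum_{1\le i<k}i^{\gamma/a-1}N_i\Big)=O\big(k^{-\gamma/a}+k^{-\nu/(2a)}\big).\tag{3.20}$$
Part (i) also gives $N_k=o(k^{1/2-\nu/(2a)})$ and $\sum_kN_k/k<\infty$. Now (3.3) gives the bound on $r_k$ and $\sum_k\|r_k\|<\infty$. Thus $\lambda_k$ converges. Its limit lies in $\Lambda^*$ by (3.20).

(iii) Put $n_k=\lambda_k-P\lambda_k$ and $\chi_k=\mu_{k+1}-P\lambda_k$. By (2.3) and (3.12),
$$\|\bar\mu_k-P\lambda_k\|^2\le\ell_k^2-\|\bar\mu_k-\lambda_k\|^2\le2\ell_k\operatorname{dist}(\bar\mu_k,\Lambda^*)\le C\ell_k^2/t.$$
Hence $\|\chi_k\|\le C(N_k+\ell_k/\sqrt t)$. Since $\nu\ge1+\gamma>2\gamma$, part (i) and (3.20) imply
$$\chi_k=o(k^{-\gamma/a}),\qquad\sum_kk^{\gamma/a-1}\|\chi_k\|<\infty.$$
We have $\lambda_{k+1}=[P\lambda_k+(1-\gamma/t)n_k]+\gamma\chi_k/t$, and the point in brackets projects onto $P\lambda_k$. As $I-P$ is nonexpansive,
$$\|n_{k+1}-(1-\gamma/t)n_k\|\le\|\chi_k\|/t.$$
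Therefore $n_k/\pi_k$ converges. The claim follows from $tr_{k+1}=\chi_k-n_k$ and $1+\gamma/a=1/a$.

(iv) Use (3.20) with $\nu\in(2\gamma,2)$. Then (3.16) gives $(1+\rho/t)V_{k+1}\le V_k+Ct^{-1-2/a}$. For large $k$,
$$(1+\rho/t)\,t_{k+1}^{-2/a}\ge\Big(1+\frac{\rho-2}{2t}\Big)t^{-2/a}.$$
Induction gives $V_k\le C't_k^{-2/a}$ for a sufficiently large $C'$. □

We now prove the main results.

**Theorem 3.1.** *Under Assumption A, for every sequence generated by (1.2), $\lambda_K$ converges to a Lagrange multiplier, and*
$$\operatorname{dist}(w_K,W^*)=O\big(K^{-\min\{\sigma,\,1/a\}}\big),$$
$$\|Ax_K+By_K-b\|=O\big(K^{-\min\{\sigma+1/2,\,1/a\}}\big),$$
$$|f(x_K)+g(y_K)-F^*|=O\big(K^{-\min\{2\sigma,\,\sigma+1/2,\,1/a\}}\big).$$
*If $\tau\ge(1+3\gamma)/2$, then $K^{1/a}(Ax_K+By_K-b)$ converges.*

*Proof.* Take $\rho>\rho_0=2a\sigma$ from Lemma 3.5. If $\rho_0<2$, apply Lemma 3.6(i) and (ii) with $\nu=\rho_0$. If $\rho_0\ge2$, apply Lemma 3.6(iv), and apply (ii) with $\nu=1+\gamma$. In both cases we obtain the convergence of $\lambda_K$, the bound on $r_K$, and
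$$E_K=O(K^{-2\min\{\sigma,1/a\}}).$$
The distance bound follows from (3.12). By (2.2) and Lemma 3.2, for any $\lambda^*\in\Lambda^*$,
$$-\|\lambda^*\|\|r_K\|\le F(w_K)-F^*\le2G_K+\|\lambda_K\|\|r_K\|.$$
This proves the objective bound. Finally, $\tau\ge(1+3\gamma)/2$ means $\rho_0\ge1+\gamma$, so Lemma 3.6(iii) applies with $\nu=1+\gamma$. □

**Theorem 3.2.** *Let Assumption A hold, with $f$ and $g$ polyhedral. If $\tau>\gamma$, then*
$$\operatorname{dist}(w_K,W^*)+\|r_K\|+|F(w_K)-F^*|=O\big(K^{-1/(1-\gamma)}\big),$$
*and $K^{1/(1-\gamma)}r_K$ converges. If $\tau\le\gamma$, the same sum is $O(K^{-p})$ for every $p<1+\tau/(1-\gamma)$.*

*Proof.* By Lemma 3.5, we may use any $0<\nu<\min\{2\tau+a,2\}$ in Lemma 3.6. If $\tau>\gamma$, take $\nu=1+\gamma$. Otherwise take $\nu$ close to $2\tau+a$. This proves the claims about $r_K$.

In either case $\nu>a$, so $N_k\to0$. Lemma 3.3 gives $\operatorname{dist}(w_K,W^*)\le C\|r_K\|$. A polyhedral function is Lipschitz on its domain, so the objective error obeys the same bound. □

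**Corollary 3.1.** *Given $p>1$, take $\gamma=1-1/p$ and $D_0=\beta B^\top B$. On every solvable convex PLQ problem, the distance to the solution set, the objective error and the constraint violation of (1.2) are all $O(K^{-p})$.*

*Proof.* Here $D=0$ and $\tau=2$, so $\sigma>1/a=p$. Apply Theorem 3.1. □

This choice leaves the form of the $y$-subproblem the same as for $D_0=0$. Since $D_0\succeq0$, it also keeps the $O(1/K)$ guarantee of [6, Corollary 1], which covers general convex problems with a KKT point and strongly convex subproblems.

## 4. SHARPNESS EXAMPLES

The first two examples are scalar and have the constraint $x+y=0$. They are written in the normalization $\beta=1$. Undoing the scaling gives examples for every $\beta>0$.

**Example 4.1.** Let $f(x)=x$, let $g$ be the indicator of $\{0\}$, and take $y_0=0$ and $\lambda_0\ne-1$. For every $D_0$, we have $y_k=0$ and
$$x_{k+1}=-\frac{1+\lambda_k}{t_k},\qquad1+\lambda_{k+1}=\Big(1-\frac\gamma{t_k}\Big)(1+\lambda_k).$$
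The distance, absolute objective error and violation all equal $|x_K|$. This is asymptotic to a positive multiple of $K^{-1/a}$.

**Example 4.2.** Let $f=0$, $g(y)=\kappa y^2/2$ with $\kappa>0$, $D=0$ and $y_0\neq0$. We claim that
$$\limsup_{K\to\infty}K^{\sigma+\kappa/(2a)}|y_K|>0.\tag{4.1}$$

By (3.1), $\xi_{k+1}=0$. Hence $y_1=\tau y_0/(\tau+\kappa)$ and, with $u_k=a(k-1)$,
$$(u_k+a+\tau+\kappa)d_{k+1}=u_kd_k-\kappa y_k,\qquad y_{k+1}=y_k+d_{k+1}\qquad(k\ge1).$$
We have $y_2\ne0$, and the recurrence is invertible for $k\ge2$. Thus $(y_k,d_k)$ never vanishes. Substitution shows that $Q_k=\kappa y_k^2+u_kd_k^2+(a+\tau)y_kd_k$ satisfies
$$Q_{k+1}=\frac{u_k}{u_k+a+\tau+\kappa}\,Q_k+ad_{k+1}^2.$$
Put $S_k=Q_k-\frac a2y_kd_k$. Then
$$S_k=(1+O(k^{-1/2}))(\kappa y_k^2+t_kd_k^2),$$
which is positive for large $k$. The recurrence gives $d_{k+1}^2=d_k^2+O(k^{-3/2})S_k$ and
$$y_{k+1}d_{k+1}-y_kd_k=d_k^2-\kappa y_k^2/t_k+O(k^{-3/2})S_k.\tag{4.2}$$
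Consequently,
$$S_{k+1}=\Big(1-\frac{\tau+\kappa+a/2}{t_k}+O(k^{-3/2})\Big)S_k,$$
and $k^{2\sigma+\kappa/a}S_k$ has a positive limit.

If (4.1) failed, then $y_k^2=o(S_k)$, and the right side of (4.2) would be $(1+o(1))S_k/t_k$. Its sum over $K\le k<2K$ would be at least a positive multiple of $S_K$. The left side telescopes to $O(K^{-1/2}S_K)$, which is a contradiction.

**Theorem 4.1.** *Fix $\beta>0$, $\gamma\in(0,1)$ and $\tau>0$, and consider all problems, matrices $D$ and starting points allowed by Assumption A.*

(i) *For every $p>\min\{\sigma,1/a\}$, there is an instance on which $\operatorname{dist}(w_K,W^*)$ is not $O(K^{-p})$.*

(ii) *On some polyhedral instance, the distance, objective error and violation have exact order $K^{-1/a}$.*

(iii) *The objective error is $O(1/K)$ on every instance if and only if $2\tau+\gamma\ge1$. In that case the violation is $O(1/K)$ and the distance is $O(1/\sqrt K)$.*

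*All three statements remain true if $D\succ0$ is required.*

*Proof.* Example 4.1 proves (ii), and it proves (i) when $p>1/a$. If $p>\sigma$, use Example 4.2 with small $\kappa$.

The condition $2\tau+\gamma\ge1$ is equivalent to $\sigma\ge1/2$, so Theorem 3.1 gives the bounds in (iii). If $\sigma<1/2$, choose $\kappa$ with $2\sigma+\kappa/a<1$. By (4.1), the objective error $\kappa y_K^2/2$ is not $O(1/K)$.

Finally, taking a scalar $D>0$ in Example 4.2 replaces $\tau$ by $\tau+D$. For small $D$, the strict inequalities used above persist. □

The ceiling $1/a$ also appears in the LASSO.

**Example 4.3.** Consider $\min\{\frac12\|x-c\|^2+\|y\|_1\mid x-Hy=0\}$ with $\beta=1$. Let $\Pi$ be the orthogonal projection onto $\ker H^\top$. The $x$-step and the multiplier step give
$$\Pi r_{k+1}=-\frac{\Pi(\lambda_k-c)}{1+t_k},\qquad\Pi(\lambda_{k+1}-c)=\Big(1-\frac{\gamma}{1+t_k}\Big)\Pi(\lambda_k-c).$$
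If $H$ does not have full row rank, then for almost every $\lambda_0$ the violation is bounded below by a positive multiple of $K^{-1/a}$. For $\tau\ge(1+3\gamma)/2$, Theorem 3.1 shows that this is its exact order.

## 5. CONCLUSIONS

On solvable convex PLQ problems, the sharp order of the APIPL-ADMM in distance to the solution set is
$$\min\Big\{\frac14+\frac{\tau}{2(1-\gamma)},\ \frac1{1-\gamma}\Big\}.$$
The dual step sets the ceiling $1/(1-\gamma)$, and the proximal term acts as friction on the extrapolation. An indefinite proximal term lowers the guaranteed order, while $D_0=\beta B^\top B$ reaches the ceiling. For polyhedral problems, $\tau>\gamma$ already suffices.

The estimates are asymptotic and are not uniform over instances. We have not shown that the violation exponent $\sigma+1/2$ is sharp when it lies below the ceiling, nor that the polyhedral bound is sharp for $\tau<\gamma$.
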